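# Large-scale semi-supervised learning with pointwise guarantees for online graph sparsification

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Graph-based *semi-supervised learning* (SSL) predicts the labels of $n$ nodes from $l$ observed labels and a similarity graph. The *harmonic function solution* (HFS, Zhu et al., 2003) and its centered variant, stable-HFS (Belkin et al., 2004), do so by solving a Laplacian system, which may not fit in memory when the graph is dense. Sparse-HFS (Calandriello, Lazaric & Valko, 2026) reads the edges once, maintains a spectral sparsifier by the method of Kelner & Levin (2013), and solves the system on the sparsifier.

Their main theorem relates the test error $R$ of the sparse solution $\tilde{\mathbf f}$ to the training error $\hat R$ of the exact stable-HFS solution $\hat{\mathbf f}$. For labels and residuals of constant size, it states that with probability $1-\delta$,

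$$
R(\tilde{\mathbf f})\le \hat R(\hat{\mathbf f})+O\!\left(\frac{\varepsilon^2l^2\gamma^2\lambda_{n-1}^2}{\Gamma^4}+\beta\sqrt{s\ln\tfrac1\delta}+\sqrt{\frac{\ln(1/\delta)}{s}}\right),\qquad \beta=\frac{\sqrt l}{\Gamma^2}+\frac1\Gamma. \tag{1}
$$

Here $\varepsilon$ is the accuracy of the sparsifier, $\gamma$ is the regularizer, $\lambda_1$ and $\lambda_{n-1}$ are the extreme nonzero Laplacian eigenvalues, $s=\min\{l,n-l\}$, and $\Gamma=(1-\varepsilon)l\gamma\lambda_1-1$. The related bounds of Calandriello et al. (2016a; 2018) also combine spectral approximation with algorithmic stability. Sadhanala et al. (2016) give Euclidean bounds for the fully labeled case.

Bound (1) does not compare the test errors of the two solutions. Its proof also requires $\Gamma>0$, which forces most predictions to be close to zero when $l\ll n$ (Sect. 2).

In this paper we remove both limitations for the same algorithm. We prove that Sparse-HFS reproduces the exact solution within $\varepsilon$ *at every node*, for every connected graph, labeled set and regularizer. The error is measured relative to the scale of the residuals, and the two test errors differ by $O(\varepsilon^2)$ on average (Thm. 1). For polynomially bounded weight ratios and $1/\varepsilon$, this takes $O(n\log(n)/\varepsilon^2)$ edges.

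We also replace (1) by a bound of the same form that needs no spectral gap and drops the factor $\sqrt{s\ln(1/\delta)}$ multiplying $\beta$ (Thm. 2). Finally, we show that the pointwise guarantee does not follow from spectral approximation, and that its number of edges is optimal for HFS, logarithm included (Thm. 3).

## 2. SSL with Effective-Resistance Sampling

**Notation.** Let $\mathcal G$ be a connected graph with $n\ge2$ nodes, at most $n^2$ edges, and weights $a_e>0$. For a pair of nodes $e=(i,j)$, let $\mathbf b_e=\chi_i-\chi_j$ be the difference of their indicator vectors, and let $\nabla_e\mathbf x=x_i-x_j$. The Laplacian $L_{\mathcal G}=\sum_ea_e\mathbf b_e\mathbf b_e^{\mathsf T}$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. The effective resistance of $e$ is $r_e=\mathbf b_e^{\mathsf T}L_{\mathcal G}^+\mathbf b_e$. We set

$$
\Lambda_{\mathcal G}=\ln(5n\lambda_{n-1}/\lambda_1),
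$$

so that $2\le\Lambda_{\mathcal G}=O(\log(na_{\max}/a_{\min}))$. The mean of the entries of $\mathbf x$ is $\bar x$.

The labels satisfy $\|\mathbf y\|_\infty\le k$. They are observed on a set $\mathcal S$ of $l\ge1$ nodes, whose complement $\mathcal T$ has $u\ge1$ nodes. The errors $\hat R(\mathbf f)$ and $R(\mathbf f)$ are the averages of $(f_i-y_i)^2$ over $\mathcal S$ and $\mathcal T$.

**HFS and stable-HFS.** For $\gamma>0$, both methods return

$$
\hat{\mathbf f}=\arg\min_{\mathbf f\in\mathcal F}\ \hat R(\mathbf f)+\gamma\,\mathbf f^{\mathsf T}L_{\mathcal G}\mathbf f, \tag{2}
$$

with $\mathcal F=\mathbb R^n$ for HFS and $\mathcal F=\mathbf 1^\perp$ for stable-HFS. Let $I_{\mathcal S}$ be the diagonal indicator matrix of $\mathcal S$, and define

$$
D=\frac{I_{\mathcal S}}{\gamma l},\qquad Q_{\mathcal G}=L_{\mathcal G}+D,\qquad \mathbf h=Q_{\mathcal G}^{-1}D\mathbf y,\qquad \boldsymbol\tau=Q_{\mathcal G}^{-1}\mathbf 1,\qquad \boldsymbol\phi=\boldsymbol\tau/\bar\tau .
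$$

HFS returns $\mathbf h$, and a Lagrange multiplier shows that stable-HFS returns $\mathbf h-\bar h\boldsymbol\phi$. The matrix $Q_{\mathcal G}$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Since $Q_{\mathcal G}^{-1}D\mathbf 1=\mathbf 1$, we have $\|\mathbf h\|_\infty\le k$.

Set $\kappa=1$ for HFS and $\kappa=\|\boldsymbol\phi\|_\infty\ge1$ for stable-HFS. In both cases $\|\hat{\mathbf f}-\mathbf y\|_\infty\le3\kappa k$. For stable-HFS, the labels $\mathbf y=k\mathbf 1$ give a residual of exactly $\kappa k$. Thus $\kappa k$ is, within a factor 3, the largest residual over all labelings. It plays the role of the residual bound assumed in (1).

Let $E_\gamma=\gamma\hat{\mathbf f}^{\mathsf T}L_{\mathcal G}\hat{\mathbf f}$. Optimality in (2) gives

$$
E_\gamma=\frac1l\sum_{i\in\mathcal S}\hat f_i(y_i-\hat f_i)\le\min\Big\{\frac{k^2}4,\ \frac{k\|\hat{\mathbf f}\|_2}{\sqrt l}\Big\}.
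$$

For stable-HFS we also have $E_\gamma\ge\gamma\lambda_1\|\hat{\mathbf f}\|_2^2$, and therefore

$$
\|\hat{\mathbf f}\|_2\le\frac{k}{\sqrt l\,\gamma\lambda_1},\qquad E_\gamma\le\frac{k^2}{l\gamma\lambda_1},\qquad \kappa\le1+\frac1{\sqrt l\,\gamma\lambda_1}. \tag{3}
$$

The last inequality follows from the first with $\mathbf y=k\mathbf 1$. By (3), $\Gamma>0$ implies that the mean squared prediction on $\mathcal T$ is at most $k^2l/u$. Also, for $l\le u$, we have $\kappa=O(1)$ whenever $\Gamma>0$ and the term $\beta\sqrt s$ of (1) is bounded.

**Sparse-HFS.** The algorithm samples edges by effective resistance (Spielman & Srivastava, 2011), a scheme designed to achieve the following property.

**Definition 1.** A reweighted subgraph $\mathcal H$ of $\mathcal G$ is a $1\pm\varepsilon$ sparsifier if $(1-\varepsilon)L_{\mathcal G}\preceq L_{\mathcal H}\preceq(1+\varepsilon)L_{\mathcal G}$.

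> **Algorithm 1: Sparse-HFS with budget $q$**
>
> Start with an empty graph $\mathcal H$. Until the stream ends, repeat the following round.
> 1. Add the next $\lceil qn\rceil$ edges, or all that remain, to $\mathcal H$ with weights $w_e=a_e$.
> 2. For each $e\in\mathcal H$, obtain an estimate $\tilde r_e$ within a factor 2 of its effective resistance in $\mathcal H$.
> 3. Set $w'_e=\max\{w_e,1/(q\tilde r_e)\}$. Independently for each $e$, keep it with weight $w'_e$ with probability $w_e/w'_e$, and otherwise delete it.
>
> Return the solution $\tilde{\mathbf f}$ of (2) with $L_{\mathcal H}$ in place of $L_{\mathcal G}$.

Calandriello et al. (2026) first split each arriving edge into $N$ parallel copies, with $q=\Theta(N/n)$. Our proofs allow parallel edges and cover that version too. As in their work, the accuracy of the estimates is part of the specification, and the final system is solved exactly. The estimates may depend on the past and on fresh randomness. With fast Laplacian solvers, the amortized cost per edge is polylogarithmic.

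## 3. Theoretical Analysis

The first result compares the two solutions directly. Its only source of randomness is the algorithm.

**Theorem 1.** *There is a universal constant $C$ with the following property. Fix $\mathcal G$, the order of its edges, $\mathcal S$, $\mathbf y$ and $\gamma>0$. Let $\varepsilon,\delta\in(0,1/2]$ and*

$$
q\ge\frac{C}{\varepsilon^2}\left(\ln\frac{n}{\varepsilon\delta}+\sqrt{\Lambda_{\mathcal G}}\right).
$$

*There is an event $\Omega$ of probability at least $1-\delta$ on which Alg. 1 stores $O(qn)$ edges, $\mathcal H$ is a $1\pm\varepsilon$ sparsifier, and, for both HFS and stable-HFS,*

$$
\|\tilde{\mathbf f}-\hat{\mathbf f}\|_\infty\le\varepsilon\kappa k,\qquad\text{hence}\qquad \Big|\sqrt{R(\tilde{\mathbf f})}-\sqrt{R(\hat{\mathbf f})}\Big|\le\varepsilon\kappa k. \tag{4}
$$

*Moreover,*

$$
\Big|\,\mathbb E[R(\tilde{\mathbf f})\mid\Omega]-R(\hat{\mathbf f})\Big|\le\frac nu\,\varepsilon^2\kappa^2k^2. \tag{5}
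$$

Theorem 1 transfers any bound on the test error of the exact method to Sparse-HFS, including when $\gamma$ is so small that the training error carries no information. In classification, the two methods agree at every node where $|\hat f_i|>\varepsilon\kappa k$. The budget does not depend on $l$ or $\gamma$. It depends on the spectrum only through $\sqrt{\Lambda_{\mathcal G}}$, which is $O(\log n)$ as long as $a_{\max}/a_{\min}\le n^{O(\log n)}$.

Martingale analyses of the spectral accuracy of resparsification are due to Kyng et al. (2017) and Calandriello et al. (2016b). We follow the solution itself along a martingale of graphs. Step 1 shows that effective-resistance sampling bounds the variance of every coordinate, whatever the graph. Its weighted Cauchy–Schwarz argument is similar to one used by Schild et al. (2018) for electrical flows. Step 4 handles the adaptivity of the stream by comparing both $\mathcal G$ and $\mathcal H$ with a third, sparser graph.

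We use two standard inequalities.

* *Matrix Bernstein* (Tropp, 2012). Let $X_e$ be independent, centered, symmetric $n\times n$ matrices with $\|X_e\|\le B$ and $\|\sum_e\mathbb EX_e^2\|\le V$. Then $\mathbb P(\|\sum_eX_e\|\ge x)\le2n\exp\big(-\frac{x^2}{2(V+Bx/3)}\big)$.
* *Freedman in continuous time* (van de Geer, 1995, Lemma 2.1). Let $M$ be a martingale with $M_0=0$, jumps bounded by $B$ in absolute value, and predictable variation $\langle M\rangle_1\le V$. Then $\mathbb P(|M_1|\ge x)\le2\exp\big(-\frac{x^2}{2(V+Bx)}\big)$.

*Proof.*

**Step 1 (electrical inequalities).** Consider any connected graph on the $n$ nodes, with weights $w_e$, Laplacian $L$, and $Q=L+D$. In this step $r_e$, $\lambda_i$ and $\Lambda$ refer to that graph. Fix a node $v$ and a vector $\mathbf z\ge0$. Let $\mathbf x=Q^{-1}\mathbf z\ge0$, $K=\|\mathbf x\|_\infty$ and $\mathbf g=Q^{-1}\chi_v\ge0$. We claim that

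$$
|\nabla_e\mathbf g|\le\rho_e:=\mathbf b_e^{\mathsf T}Q^{-1}\mathbf b_e\le r_e\quad\text{for every pair of nodes }e, \tag{6}
$$

$$
\sum_ew_e|\nabla_e\mathbf g|\,(\nabla_e\mathbf x)^2\le\sum_{e=(i,j)}w_e(g_i+g_j)(\nabla_e\mathbf x)^2\le K^2, \tag{7}
$$

$$
\sum_ew_e|\nabla_e\mathbf g|\,|\nabla_e\mathbf x|\le K\sqrt\Lambda. \tag{8}
$$

For (6), add a ground node joined to each node $i$ with weight $D_{ii}$. The vector $Q^{-1}\mathbf b_e$, extended by 0 at the ground, is the potential of a unit current between the endpoints of $e$. By the maximum principle, all its values, including 0, lie between its values at the two endpoints, which differ by $\rho_e$. Its value at $v$ is $\nabla_e\mathbf g$, by symmetry of $Q$. This gives the first inequality, and Rayleigh monotonicity gives the second.

For (7), the first inequality holds because $\mathbf g\ge0$. Let $\mathbf x^2$ be the entrywise square and $w_{ij}$ the total weight between $i$ and $j$. At every node,

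$$
\sum_jw_{ij}(x_i-x_j)^2=2x_i(L\mathbf x)_i-(L\mathbf x^2)_i=2x_iz_i-(Q\mathbf x^2)_i-D_{ii}x_i^2 .
$$

Multiply by $g_i$ and sum over $i$. Since $\mathbf g^{\mathsf T}\mathbf z=x_v$ and $\mathbf g^{\mathsf T}Q\mathbf x^2=x_v^2$, the result is at most $2Kx_v-x_v^2\le K^2$.

For (8), let $s_0=1/(2n\lambda_{n-1})$. By Cauchy–Schwarz, the square of the left side is at most

$$
\sum_{e=(i,j)}w_e\frac{(\nabla_e\mathbf g)^2}{g_i+g_j+2s_0}\ \cdot\sum_{e=(i,j)}w_e(g_i+g_j+2s_0)(\nabla_e\mathbf x)^2 .
$$

The second factor is at most $K^2+2s_0\mathbf x^{\mathsf T}L\mathbf x\le2K^2$. For the first, put $\psi_i=\ln\frac{g_i+s_0}{\min_jg_j+s_0}\ge0$. The inequality $\frac{(a-b)^2}{a+b}\le\frac12(a-b)\ln\frac ab$, valid for $a,b>0$, bounds this factor by

$$
\tfrac12\boldsymbol\psi^{\mathsf T}L\mathbf g\le\tfrac12\boldsymbol\psi^{\mathsf T}Q\mathbf g=\tfrac12\psi_v .
$$

By (6), $g_v-\min_jg_j\le2/\lambda_1$. Hence $\psi_v\le\ln(1+4n\lambda_{n-1}/\lambda_1)\le\Lambda$, which proves (8).

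**Step 2 (spectral control along a martingale).** Fix target weights $W_e\ge a_e$ such that $W_er_e\le\eta$ whenever $W_e>a_e$. Let $U_e$ be independent and uniform on $(0,1)$. Let $\mathcal G^*$ consist of the edges with $U_e<a_e/W_e$, with weights $W_e$. We call $\mathcal G^*$ an *$\eta$-sample* of $\mathcal G$. In Steps 2 and 3 we assume

$$
0<\theta\le\tfrac12,\qquad \eta\le\frac{\theta^2}{20\sqrt{\Lambda_{\mathcal G}}}. \tag{9}
$$

Write $L_{\mathcal G}^{-1/2}=(L_{\mathcal G}^+)^{1/2}$ and $Z(L)=\|L_{\mathcal G}^{-1/2}(L-L_{\mathcal G})L_{\mathcal G}^{-1/2}\|$. We claim that every discrete or right-continuous martingale of the form $L_t=\mathbb E[L_{\mathcal G^*}\mid\mathcal I_t]$ satisfies

$$
\mathbb P\Big(\sup_tZ(L_t)\ge\theta\Big)\le n\,e^{-\theta^2/(10\eta)}. \tag{10}
$$

Let $P_e=L_{\mathcal G}^{-1/2}\mathbf b_e\mathbf b_e^{\mathsf T}L_{\mathcal G}^{-1/2}$ and $X_e=(W_e\mathbb 1\{e\in\mathcal G^*\}-a_e)P_e$, which vanishes if $W_e=a_e$. Then $\|X_e\|\le\eta$, $\mathbb EX_e^2\preceq\eta a_eP_e$ and $\sum_ea_eP_e\preceq I$. Matrix Bernstein gives $\mathbb P(Z(L_{\mathcal G^*})\ge x)\le2ne^{-\theta x/(5\eta)}$ for $x\ge\theta/2$. The function $(Z-\theta/2)_+$ is convex, so Doob's maximal inequality bounds the left side of (10) by

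$$
\frac2\theta\int_{\theta/2}^\infty2ne^{-\theta x/(5\eta)}\,dx=\frac{20\eta}{\theta^2}\,n\,e^{-\theta^2/(10\eta)} .
$$

This proves (10).

**Step 3 (one round of sampling).** Fix $\mathbf z\ge0$ and let $K=\|Q_{\mathcal G}^{-1}\mathbf z\|_\infty$. We construct a random vector $\boldsymbol\xi$ with

$$
\|\boldsymbol\xi\|_\infty\le3K\ \text{ almost surely},\qquad\|\mathbb E\boldsymbol\xi\|_\infty\le\theta^2K, \tag{11}
$$

such that, except with probability $3ne^{-\theta^2/(272\eta)}$, the graph $\mathcal G^*$ is connected and

$$
\boldsymbol\xi=Q_{\mathcal G^*}^{-1}\mathbf z-Q_{\mathcal G}^{-1}\mathbf z,\qquad\|\boldsymbol\xi\|_\infty\le\theta K. \tag{12}
$$

If $K=0$, take $\boldsymbol\xi=0$ and use (10). Otherwise, interpolate between $\mathcal G$ and $\mathcal G^*$ with the weights

$$
w_e(t)=\max\{a_e,tW_e\}\,\mathbb 1\{t<a_e/(U_eW_e)\},\qquad t\in[0,1].
$$

Call a surviving edge *active* once $tW_e>a_e$. An active edge has weight $tW_e$, satisfies $W_er_e\le\eta$, and is deleted at rate $1/t$. No edge is active near $t=0$, so the rates are bounded. Almost surely no two deletions coincide. Each $w_e(t)$ is a martingale, so (10) applies to the corresponding Laplacians $L_t$.

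Let $\mathbf x_t=(L_t+D)^{-1}\mathbf z$. Let $\sigma$ be the first time at which $Z(L_t)\ge1/2$ or $\|\mathbf x_t\|_\infty\ge2K$, with $\sigma=\infty$ if there is none. Set $\boldsymbol\xi=\mathbf x_{\sigma\wedge1}-\mathbf x_0$.

Fix $v$, and apply Step 1 to the graph just before a time $t\le\sigma\wedge1$. Its resistances are at most twice those of $\mathcal G$, its parameter $\Lambda$ is at most $\Lambda_{\mathcal G}+\ln3\le2\Lambda_{\mathcal G}$, and the entries of $\mathbf x$ lie in $[0,2K]$. By (6) and (9), every active edge satisfies

$$
W_e|\nabla_e\mathbf g|\le W_e\rho_e\le2\eta\le\tfrac1{40} .
$$

The product of its weight and its current resistance is also at most $2\eta<1$. It is therefore not a bridge, and $\mathbf x_t$ remains defined at time $\sigma$.

Between deletions, $x_t(v)$ has derivative $-\sum_{e\text{ active}}W_e\nabla_e\mathbf g\,\nabla_e\mathbf x$. By the Sherman–Morrison formula, deleting $e$ changes $x_t(v)$ by

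$$
J_e=\frac{w_e\nabla_e\mathbf g\,\nabla_e\mathbf x}{1-w_e\rho_e},\qquad|J_e|\le8\eta K .
$$

Compensating the jumps and using $w_e/t=W_e$, we obtain

$$
\xi_v=M_1+\int_0^{\sigma\wedge1}\mu_t\,dt,\qquad \mu_t=\sum_{e\text{ active}}\frac{W_e\rho_e}{1-w_e\rho_e}\,w_e\nabla_e\mathbf g\,\nabla_e\mathbf x,
$$

where $M$ is a martingale stopped at $\sigma$, with $M_0=0$ and jumps $J_e$. By (8) and (9),

$$
|\mu_t|\le4\eta\cdot2K\sqrt{2\Lambda_{\mathcal G}}\le\theta^2K .
$$

By (7),

$$
\frac{d\langle M\rangle_t}{dt}=\sum_{e\text{ active}}\frac{J_e^2}t\le4\sum_{e\text{ active}}w_eW_e(\nabla_e\mathbf g)^2(\nabla_e\mathbf x)^2\le8\eta\,(2K)^2 .
$$

The entries of $\mathbf x_{\sigma\wedge1}$ lie in $[0,2K+8\eta K]$. Together with the bound on $\mu_t$, this gives (11).

Freedman's inequality gives $\mathbb P(|M_1|\ge\theta K/2)\le2e^{-\theta^2/(272\eta)}$. Take a union bound over $v$ and add the event in (10). Outside these events, $\|\boldsymbol\xi\|_\infty\le\theta K/2+\theta^2K\le\theta K$ and $Z(L_{\sigma\wedge1})<1/2$. Neither stopping condition then holds at time $\sigma\wedge1$. By right-continuity $\sigma=\infty$, which proves (12).

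**Step 4 (the stream).** Let $\theta=\varepsilon/C_1$, where the universal constant $C_1\ge2$ is chosen in Step 5. Set

$$
\eta=3/q,\qquad W_e=\max\{a_e,\eta/r_e\},\qquad p=3n^2e^{-\theta^2q/1632},
$$

where $r_e$ is the resistance in $\mathcal G$. Let $\mathcal G^*$ be the resulting $\eta$-sample. For $C$ large enough, $6p\le\min\{\delta,\theta^2\}$, and (9) holds even with $2\eta$ and $2\Lambda_{\mathcal G}$ in place of $\eta$ and $\Lambda_{\mathcal G}$.

We drive Alg. 1 with the same variables $U_e$: an edge raised to weight $w'_e$ survives if and only if $U_e<a_e/w'_e$. Let $\mathcal I_t$ be the history of estimates and decisions through round $t$. Let $\mathcal G_t$ consist of the stored edges and all unread edges. By induction on $t$, given $\mathcal I_t$, the variables $U_ew_e/a_e$ for $e\in\mathcal G_t$ are independent and uniform on $(0,1)$. In particular, this rule gives the algorithm its correct law.

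Now consider a *capped* run, which replaces $w'_e$ by $\min\{w'_e,W_e\}$, and let $\mathcal I_t$, $\mathcal G_t$ and $\mathcal H$ refer to it. The same induction applies, and the capped run never deletes an edge of $\mathcal G^*$. Consequently:

> Given $\mathcal I_t$, the graph $\mathcal G^*$ is obtained by keeping each edge of $\mathcal G_t$ independently with probability $w_e/W_e$ and giving it weight $W_e$.

Thus $L_{\mathcal G_t}=\mathbb E[L_{\mathcal G^*}\mid\mathcal I_t]$. By (10), all the $\mathcal G_t$ are $1\pm\theta$ sparsifiers of $\mathcal G$, except with probability $p$.

On this event the cap is never used. Indeed, the graph examined in round $t$ is a subgraph of $\mathcal G_{t-1}$, so its resistances are at least $\frac23r_e$. Hence $\tilde r_e\ge r_e/3$ and $1/(q\tilde r_e)\le W_e$. The capped and actual runs therefore coincide.

In each round of the actual run, the survival probabilities sum to at most $q\sum_ew_e\tilde r_e\le2qn$, since weight times resistance sums to at most $n-1$ in any graph. By the Chernoff bound, every round leaves at most $4qn$ edges, except with total probability $n^2e^{-2qn/3}\le p$. Let $\Omega_0$ be the event that both the spectral and the size bounds hold. It is determined by the final history $\mathcal I$.

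Fix $\mathbf z\ge0$. Write $\mathbf x_{\mathcal G},\mathbf x_{\mathcal H},\mathbf x_*$ for $Q^{-1}\mathbf z$ on the three graphs, and let $K=\|\mathbf x_{\mathcal G}\|_\infty$ and $K'=\|\mathbf x_{\mathcal H}\|_\infty$. On $\Omega_0$, and conditionally on $\mathcal I$, the graph $\mathcal G^*$ is a $2\eta$-sample of $\mathcal H$, and $\Lambda_{\mathcal H}\le2\Lambda_{\mathcal G}$. We can therefore apply Step 3 twice, to $\mathcal G$ and conditionally to $\mathcal H$. This yields vectors $\boldsymbol\xi$ and $\boldsymbol\xi'$ such that, on $\Omega_0$ and outside two further events of probability at most $p$ each,

$$
\boldsymbol\xi=\mathbf x_*-\mathbf x_{\mathcal G},\qquad\boldsymbol\xi'=\mathbf x_*-\mathbf x_{\mathcal H},\qquad\|\mathbf x_{\mathcal H}-\mathbf x_{\mathcal G}\|_\infty\le\theta(K+K').
$$

Since $\theta\le1/3$, the last inequality implies $K'\le2K$, and so

$$
\|\mathbf x_{\mathcal H}-\mathbf x_{\mathcal G}\|_\infty\le3\theta K. \tag{13}
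$$

Let $\Omega$ be the event that $\Omega_0$ holds and that (13) holds for both $\mathbf z=D(\mathbf y+k\mathbf 1)$ and $\mathbf z=\mathbf 1$. It is determined by $\mathcal I$. It holds outside the six exceptional events above, so $\mathbb P(\Omega)\ge1-6p\ge1-\delta$.

For either $\mathbf z$, let $\boldsymbol\zeta=\boldsymbol\xi-\boldsymbol\xi'\mathbb 1_\Omega$. On $\Omega$ we have $K'\le2K$. Applying (11) to $\boldsymbol\xi$, and conditionally on $\mathcal I$ to $\boldsymbol\xi'$, gives $\|\boldsymbol\zeta\|_\infty\le9K$ and $\|\mathbb E\boldsymbol\zeta\|_\infty\le3\theta^2K$. Outside the six exceptional events, $\boldsymbol\zeta$ equals $(\mathbf x_{\mathcal H}-\mathbf x_{\mathcal G})\mathbb 1_\Omega$, whose entries are at most $K$ in absolute value. Since $\mathbb P(\Omega)\ge1/2$,

$$
\|\mathbb E[\mathbf x_{\mathcal H}-\mathbf x_{\mathcal G}\mid\Omega]\|_\infty\le2(3\theta^2K+10K\cdot6p)\le26\theta^2K. \tag{14}
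$$

**Step 5 (predictions and test error).** We work on $\Omega$, and a tilde denotes a quantity computed on $\mathcal H$. Let $\boldsymbol\omega=\tilde{\mathbf h}-\mathbf h$ and $\boldsymbol\nu=(\tilde{\boldsymbol\tau}-\boldsymbol\tau)/\bar\tau$. The first choice of $\mathbf z$ has solution $\mathbf h+k\mathbf 1$, with $K\le2k$. So (13) and (14) give

$$
\|\boldsymbol\omega\|_\infty=O(\theta k),\qquad\|\mathbb E[\boldsymbol\omega\mid\Omega]\|_\infty=O(\theta^2k).
$$

For HFS, $\tilde{\mathbf f}-\hat{\mathbf f}=\boldsymbol\omega$. For stable-HFS, the second choice of $\mathbf z$ gives $\|\boldsymbol\nu\|_\infty=O(\theta\kappa)$ and $\|\mathbb E[\boldsymbol\nu\mid\Omega]\|_\infty=O(\theta^2\kappa)$. Moreover,

$$
1+\bar\nu=\frac{\mathbf 1^{\mathsf T}Q_{\mathcal H}^{-1}\mathbf 1}{\mathbf 1^{\mathsf T}Q_{\mathcal G}^{-1}\mathbf 1}\in\Big[\frac1{1+\theta},\frac1{1-\theta}\Big],
$$

so $|\bar\nu|=O(\theta)$. Hence, entrywise,

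$$
\tilde{\mathbf f}-\hat{\mathbf f}=\boldsymbol\omega-\bar\omega\boldsymbol\phi-\frac{\bar h+\bar\omega}{1+\bar\nu}(\boldsymbol\nu-\bar\nu\boldsymbol\phi)=\boldsymbol\omega-\bar\omega\boldsymbol\phi-\bar h(\boldsymbol\nu-\bar\nu\boldsymbol\phi)+O(\theta^2\kappa k).
$$

For both methods we conclude that

$$
\|\tilde{\mathbf f}-\hat{\mathbf f}\|_\infty=O(\theta\kappa k),\qquad|\mathbb E[\tilde f_v-\hat f_v\mid\Omega]|=O\big(\theta^2\kappa k(1+\phi_v)\big).
$$

Finally,

$$
R(\tilde{\mathbf f})-R(\hat{\mathbf f})=\frac1u\sum_{v\in\mathcal T}\Big[2(\hat f_v-y_v)(\tilde f_v-\hat f_v)+(\tilde f_v-\hat f_v)^2\Big].
$$

The residuals $\hat f_v-y_v$ are deterministic and bounded by $3\kappa k$, while $\boldsymbol\phi\ge0$ sums to $n$. The conditional expectation of this difference is therefore $O(\theta^2\kappa^2k^2n/u)$ in absolute value. All implicit constants are absolute and independent of $C_1$, so a large enough $C_1$ gives (4) and (5). ∎

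We now return to a bound in terms of the training error. Define the effective dimension

$$
d_\gamma=\sum_i\frac1{1+n\gamma\lambda_i},
$$

where the sum starts at $i=0$ for HFS and at $i=1$ for stable-HFS.

**Theorem 2.** *Fix $c>0$, $\varepsilon\in[0,1)$, $\delta\in(0,1)$ and any $1\pm\varepsilon$ sparsifier $\mathcal H$. Let $\mathcal S$ be a uniformly random set of $l$ nodes, and let $s=\min\{l,u\}$. With probability at least $1-\delta$, if $\|\tilde{\mathbf f}-\mathbf y\|_\infty\le c$, then*

$$
R(\tilde{\mathbf f})\le\hat R(\hat{\mathbf f})+\frac1{1-\varepsilon}\left(3\varepsilon E_\gamma+\frac{32c^2d_\gamma}{l}\right)+9c^2\sqrt{\frac{\ln(2/\delta)}{s}} .
$$

The residual condition is also assumed in (1). For HFS it always holds with $c=2k$. The theorem applies to Alg. 1 because its sparsifier is independent of $\mathcal S$.

For stable-HFS, $d_\gamma\le1/(\gamma\lambda_1)$, so by (3) the middle term is at most $(3k^2+32c^2)/(\Gamma+1)$. Wherever (1) applies, this is $O(\beta)$, and it replaces both of the first two error terms of (1). When $\Gamma\le0$ the bound can still be small. On the square grid, for example, $d_\gamma=O(1+\log(n)/\gamma)$, whereas $\Gamma>0$ requires $l$ of order at least $n/\gamma$.

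The term $\varepsilon E_\gamma$ is linear in $\varepsilon$. The quadratic term in (1) comes from a step that omits the cross term of a squared norm. The training error does change at first order for a general sparsifier, as $L_{\mathcal H}=(1+\varepsilon)L_{\mathcal G}$ shows. Bound (5) obtains a quadratic rate from the unbiasedness of the sampling.

The proof uses localization instead of stability. This is an established technique in transduction (Tolstikhin et al., 2014; Yang, 2026), which we apply through the convexity argument of van de Geer (2002).

*Proof.*

**Step 1 (local deviations).** Let $\ell_{\mathbf f}(i)=(f_i-y_i)^2$ and $\Delta(\mathbf f)=\bar\ell_{\mathbf f}-\hat R(\mathbf f)$. If $\mathcal U$ is the smaller of $\mathcal S$ and $\mathcal T$, then

$$
R(\mathbf f)-\hat R(\mathbf f)=\frac nu\Delta(\mathbf f),\qquad\Delta(\mathbf f)=\pm\frac1l\sum_{i\in\mathcal U}\big(\ell_{\mathbf f}(i)-\bar\ell_{\mathbf f}\big),
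$$

with a fixed sign. We may assume that the convex set $\mathcal C=\{\mathbf f\in\mathcal F:\|\mathbf f-\mathbf y\|_\infty\le c\}$ is nonempty. Let $\mathbf f^\circ$ minimize $J(\mathbf f)=\bar\ell_{\mathbf f}+\gamma\mathbf f^{\mathsf T}L_{\mathcal H}\mathbf f$ over $\mathcal C$. With $\Sigma=I/n+\gamma L_{\mathcal H}$ and $\|\mathbf x\|_\Sigma^2=\mathbf x^{\mathsf T}\Sigma\mathbf x$, optimality gives $J(\mathbf f)-J(\mathbf f^\circ)\ge\|\mathbf f-\mathbf f^\circ\|_\Sigma^2$ on $\mathcal C$. Define

$$
A=\frac{4c}l\sqrt{\frac{s\,d_\gamma}{1-\varepsilon}},\qquad B=\frac{c^2}l\sqrt{2s\ln\tfrac2\delta},\qquad r^2=A^2+3B,
$$

$$
Y=\sup\{\Delta(\mathbf f)-\Delta(\mathbf f^\circ):\ \mathbf f\in\mathcal C,\ \|\mathbf f-\mathbf f^\circ\|_\Sigma\le r\}.
$$

Let $Y'$ be the same supremum with $\mathcal U$ replaced by $s$ independent uniform nodes $i_j$. Let $\sigma_j$ be independent random signs and $P_{\mathcal F}$ the orthogonal projection onto $\mathcal F$, which commutes with $\Sigma$. Symmetrization, contraction for the $2c$-Lipschitz loss, and Cauchy–Schwarz give

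$$
\mathbb EY'\le\frac{4cr}l\,\mathbb E\Big\|\sum_j\sigma_jP_{\mathcal F}\chi_{i_j}\Big\|_{\Sigma^{-1}}\le\frac{4cr}l\sqrt{\frac sn\operatorname{tr}(P_{\mathcal F}\Sigma^{-1})}\le Ar .
$$

Changing one $i_j$ changes $Y'$ by at most $2c^2/l$. Hence $\mathbb Ee^{tY'}\le\exp\big(tAr+t^2sc^4/(2l^2)\big)$ for $t>0$.

A convex function of the vector of sample counts has no larger expectation without replacement than with replacement (Hoeffding, 1963; Gross & Nesme, 2010). The same bound therefore holds for $\mathbb Ee^{tY}$. Thus, with probability at least $1-\delta/2$,

$$
Y\le Ar+B\le A^2+\tfrac52B<r^2 .
$$

Hoeffding's inequality also gives $\Delta(\mathbf f^\circ)\le B/2$ with probability at least $1-\delta/2$.

**Step 2 (localization).** Suppose both bounds hold and $\tilde{\mathbf f}\in\mathcal C$. The convex function $J-\Delta$ is minimized over $\mathcal F$ at $\tilde{\mathbf f}$. Every $\mathbf f$ on the segment from $\mathbf f^\circ$ to $\tilde{\mathbf f}$ therefore satisfies

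$$
\|\mathbf f-\mathbf f^\circ\|_\Sigma^2\le J(\mathbf f)-J(\mathbf f^\circ)\le\Delta(\mathbf f)-\Delta(\mathbf f^\circ).
$$

Since $Y<r^2$, no point of the segment is at distance exactly $r$ from $\mathbf f^\circ$. So $\|\tilde{\mathbf f}-\mathbf f^\circ\|_\Sigma<r$, and $\Delta(\tilde{\mathbf f})\le Y+B/2\le A^2+3B$. Using $ns/(lu)\le2$,

$$
R(\tilde{\mathbf f})-\hat R(\tilde{\mathbf f})\le\frac{32c^2d_\gamma}{(1-\varepsilon)l}+9c^2\sqrt{\frac{\ln(2/\delta)}s}.
$$

**Step 3 (training error).** Let $\mathbf x=\tilde{\mathbf f}-\hat{\mathbf f}\in\mathcal F$, and let $\|\cdot\|_L$ be the seminorm of $L_{\mathcal G}$. Subtracting the two optimality conditions in the direction $\mathbf x$ gives

$$
\tfrac1l\|I_{\mathcal S}\mathbf x\|_2^2+\gamma\mathbf x^{\mathsf T}L_{\mathcal H}\mathbf x=\gamma\hat{\mathbf f}^{\mathsf T}(L_{\mathcal G}-L_{\mathcal H})\mathbf x\le\varepsilon\gamma\|\hat{\mathbf f}\|_L\|\mathbf x\|_L .
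$$

In particular, $\|\mathbf x\|_L\le\frac\varepsilon{1-\varepsilon}\|\hat{\mathbf f}\|_L$. Using the optimality of $\hat{\mathbf f}$ once more,

$$
\hat R(\tilde{\mathbf f})-\hat R(\hat{\mathbf f})=-2\gamma\hat{\mathbf f}^{\mathsf T}L_{\mathcal G}\mathbf x+\tfrac1l\|I_{\mathcal S}\mathbf x\|_2^2\le(2+\varepsilon)\gamma\|\hat{\mathbf f}\|_L\|\mathbf x\|_L\le\frac{3\varepsilon E_\gamma}{1-\varepsilon}.
$$

Adding this to the bound of Step 2 completes the proof. ∎

## 4. Lower Bounds

We first show that Def. 1 alone cannot give Thm. 1, however small $\varepsilon$ is.

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there are an instance with $k=1$ and $\kappa\le2$, and a $1\pm\varepsilon$ sparsifier of it, such that $R(\hat{\mathbf f})=0$ while $R(\tilde{\mathbf f})\to1$ as $\gamma\to0$. This holds for both HFS and stable-HFS.*

*Proof.* Join two labeled nodes, with labels $+1$ and $-1$, by an edge of weight $u/(2\varepsilon^2)$, where $u\ge2$ is even. Join each of $u$ unlabeled nodes, with true label 0, to both of them by unit edges. In $\mathcal H$, keep the heavy edge and one edge per unlabeled node, with weight 2. Half of these edges go to each labeled node.

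For an unlabeled node $v$, apply $|a^2-b^2|\le\varepsilon(a^2+b^2)+(a-b)^2/(2\varepsilon)$ with $a=x_v-x_+$ and $b=x_v-x_-$. Summing over $v$ shows that $\mathcal H$ is a $1\pm\varepsilon$ sparsifier.

By symmetry $\bar h=0$ on both graphs, so the two methods coincide. On $\mathcal G$, the vector $\boldsymbol\tau$ attains its maximum at every unlabeled node, so $\kappa\le n/u\le2$. Each unlabeled node receives the value 0 on $\mathcal G$. On $\mathcal H$ it receives the value of its only neighbor, which tends to $\pm1$. ∎

Spectral sparsifiers with $O(n/\varepsilon^2)$ edges always exist (Batson et al., 2012). Pointwise accuracy requires an additional logarithm.

**Theorem 3.** *There is a constant $c_0>0$ such that, for all large $n$ and all $n^{-1/4}\le\varepsilon\le1/64$, there are a set $\mathcal S$, a regularizer $\gamma$, and a family of connected unweighted graphs on $n$ nodes with the following properties for HFS with labels $\pm1$.*

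*(a) For each graph in the family, every connected reweighted subgraph with at most $c_0n\ln(n)/\varepsilon^2$ edges has $\|\tilde{\mathbf f}-\hat{\mathbf f}\|_\infty>\varepsilon$ for at least two thirds of the labelings.*

*(b) Suppose a randomized algorithm reads the edges once, then receives the labels, and outputs a vector within $\varepsilon$ of $\hat{\mathbf f}$ at every node. If it succeeds with probability $9/10$ for each graph in the family and each labeling, then it uses at least $c_0n\ln(n)/\varepsilon^2$ bits.*

On these graphs, and for constant $\delta$, Thm. 1 uses $O(n\log(n)/\varepsilon^2)$ edges. Sparse-HFS is thus optimal up to a constant among methods that choose a subgraph without seeing the labels. Among all algorithms in the model of (b), it is optimal up to the number of bits used to store an edge. The grouping argument in Step 2 below follows Montgomery-Smith (1990).

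*Proof.*

**Step 1 (the graphs).** Let $b$ be the largest even integer strictly below $(32\varepsilon)^{-2}$, let $t=\lfloor\ln(n)/10\rfloor$, and let $d=bt/2=\Theta(\ln(n)/\varepsilon^2)$. Form $B=\lfloor n/(4d)\rfloor\ge n^{1/3}$ blocks, each with $2d$ unlabeled nodes and $d$ pairs of labeled nodes. Label all leftover nodes, and connect all labeled nodes by a fixed path. Then $u=2dB\ge n/4$.

Each unlabeled node is joined to exactly one node of each pair in its block. The family is therefore indexed by $\{0,1\}^{ud}$. Let $\mathbf p_v$ be the uniform distribution on the neighbors of $v\in\mathcal T$, and take $\gamma=\varepsilon/(2n^2)$. For $j\in\mathcal S$ we have $|\hat f_j-y_j|=\gamma l|(L_{\mathcal G}\hat{\mathbf f})_j|\le\varepsilon$. Since $\hat f_v=\mathbf p_v^{\mathsf T}\hat{\mathbf f}$,

$$
|\hat f_v-\mathbf p_v^{\mathsf T}\mathbf y|\le\varepsilon\qquad\text{for all }v\in\mathcal T. \tag{15}
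$$

**Step 2 (separation by random labels).** For each $v\in\mathcal T$, let $\mathbf p'_v$ be another distribution on the labeled nodes of its block. Suppose that $\|\mathbf p_v-\mathbf p'_v\|_1\ge1/4$ for at least $u/8$ nodes. We claim that uniformly random labels satisfy

$$
\mathbb P\Big(\max_{v\in\mathcal T}|(\mathbf p_v-\mathbf p'_v)^{\mathsf T}\mathbf y|\le4\varepsilon\Big)<\frac13. \tag{16}
$$

Take one such node $v$, and split the $2d$ coordinates of its block into $t$ groups of size $b$. Let $\mathbf x$ be the restriction of $\mathbf p_v-\mathbf p'_v$ to one group. Since $\mathbb E(\mathbf x^{\mathsf T}\mathbf y)^4\le3\|\mathbf x\|_2^4$, the Paley–Zygmund inequality and symmetry show that

$$
\mathbf x^{\mathsf T}\mathbf y\ge\|\mathbf x\|_2/2\ge\|\mathbf x\|_1/(2\sqrt b)
$$

with probability at least $3/32$. This happens in all groups with probability at least $(3/32)^t\ge n^{-1/4}$, and then $(\mathbf p_v-\mathbf p'_v)^{\mathsf T}\mathbf y\ge1/(8\sqrt b)>4\varepsilon$.

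At least $B/8$ blocks contain such a node, and different blocks have independent labels. The probability in (16) is thus at most $\exp(-n^{1/12}/8)$, which proves the claim.

**Step 3 (subgraphs).** Suppose $\mathcal H$ has at most $ud/4$ edges, and let $\mathbf p'_v$ be its normalized edge weights at $v$. At least half of the unlabeled nodes keep at most $d/2$ neighbors, and these have $\|\mathbf p_v-\mathbf p'_v\|_1\ge1$.

If $\|\tilde{\mathbf f}-\hat{\mathbf f}\|_\infty\le\varepsilon$, then $\tilde{\mathbf f}$ is within $2\varepsilon$ of $\mathbf y$ on $\mathcal S$. Hence $\tilde f_v=(\mathbf p'_v)^{\mathsf T}\tilde{\mathbf f}$ is within $2\varepsilon$ of $(\mathbf p'_v)^{\mathsf T}\mathbf y$. By (15), it is also within $2\varepsilon$ of $\mathbf p_v^{\mathsf T}\mathbf y$. By (16), this can hold at every $v$ for fewer than a third of the labelings. This proves (a).

**Step 4 (arbitrary algorithms).** The Gilbert–Varshamov bound gives at least $e^{ud/8}$ graphs whose indices pairwise differ in at least $ud/4$ positions. For any two of them, $\|\mathbf p_v-\mathbf p'_v\|_1$ is at most 2 and has average at least $1/2$ over $v$. So (16) applies to every pair.

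Fix the coins of the algorithm so that it succeeds with probability at least $9/10$ on a uniform graph from this set with uniform labels. By Markov's inequality, for at least $7/10$ of these graphs it succeeds on at least two thirds of the labelings.

Suppose two such graphs leave the same memory state. For at least a third of the labelings, the common output is then within $\varepsilon$ of both exact solutions. By (15), this contradicts (16). There are therefore at least $0.7\,e^{ud/8}$ memory states, which proves (b). ∎

## 5. Conclusions and Future Work

Sparse-HFS reproduces the exact solution at every node, with no assumption on the spectral gap, the regularizer or the number of labels. This is a property of its random sampling that arbitrary spectral sparsifiers lack. For HFS on unweighted graphs, its budget of $\Theta(n\log(n)/\varepsilon^2)$ edges is optimal in the range of Thm. 3.

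We do not know whether the term $\sqrt{\Lambda_{\mathcal G}}$, which matters only for superpolynomial weight ratios, is necessary. Our lower bounds also leave open whether $O(n\log(n)/\varepsilon^2)$ bits, rather than edges, suffice. Finally, the coupling in the proof of Thm. 1 relies on edges only being inserted, and we have not addressed streams with deletions.
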